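# The Measurement Cost of the Ω-RIP Condition for Node-wise Matrix Sensing over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen and Lavaei introduced matrix sensing over graphs (MSoG) to model networks in which each node measures mixtures of the matrix entries on its own edges. Their landscape guarantee rests on the Ω-RIP condition. We determine how many node-wise measurements this condition requires on an Erdős–Rényi graph with $n$ nodes, average degree $d$ and $N$ edges. All of the following statements hold with high probability. If $\log n\le d=n^{o(1)}$, then at every rank, a fixed Ω-RIP constant $\delta<1$ requires $(1-o(1))N$ measurements. Hence no improvement of the admissible constant can certify an asymptotic saving over reading the entries one at a time. We also find the price of compression. In the same regime, for rank $d^{o(1)}$ and fixed $\rho\in(0,1)$, the smallest value of $(1+\delta)/(1-\delta)$ attainable with $\rho N$ measurements is
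$$\Big(\frac{2-\rho}{\rho}\Big)^{(1+o(1))\log n/\log d}.$$
For $d=n^\gamma$ with $\gamma\in(0,1)$ and $1/\gamma$ not an integer, and for a sufficiently large fixed rank, it is $\Theta_\gamma(\rho^{-\lceil1/\gamma\rceil})$. The lower bounds cover arbitrary smooth node-wise sensors, and the upper bounds use linear ones.

## 1 Introduction

Low-rank recovery asks for a positive semi-definite matrix $M^*\in\mathbb R^{n\times n}$ of rank $r$, given few measurements. The Burer–Monteiro approach [2] minimizes a loss $f(UU^\top)$ over $U\in\mathbb R^{n\times r}$. Although this problem is non-convex, two kinds of assumptions rule out spurious local minima.

The first is the restricted isometry property (RIP) [3]. It holds for $O(nr/\delta^2)$ Gaussian measurements [4], and its sharp threshold is $\delta<1/2$ [5, 6]. The second is incoherence, which applies to regularized matrix completion from random entries [7, 8].

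### 1.1 Matrix sensing over graphs and the Ω-RIP condition

Zhang, Chen and Lavaei [1] combined these settings. In their MSoG problem, the loss depends only on the entries in a symmetric set $\Omega\subset[n]\times[n]$. We write $K_\Omega$ for the matrix $K$ with all other entries set to zero.

**Definition 1** (Ω-RIP condition [1]). *The loss $f$ satisfies the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition, with $\delta\in[0,1)$, if*
$$(1-\delta)\|K_\Omega\|_F^2\le[\nabla^2f(M_\Omega)](K_\Omega,K_\Omega)\le(1+\delta)\|K_\Omega\|_F^2$$
*for all $M,K$ of rank at most $2r$.*

The main theorem of [1] gives the strict saddle property for a regularized objective when $\delta<1/16$, $M^*$ is incoherent, and the expected degree of the random graph is at least $\mathrm{poly}(\mu,r,\kappa^*)\log n$. Here $\mu$ and $\kappa^*$ are the incoherence and the condition number of $M^*$. The authors leave the improvement of the constant and of the sampling rate open.

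Two measurement models appear in [1]. The model that motivates the problem, equation (10) there, is *node-wise*: each node mixes the entries on its own edges. The compressive example for which Ω-RIP is verified, Example 1 there, uses $O(nr/\delta^2)$ Gaussian measurements that each involve the whole graph. We ask whether node-wise measurements can be compressive and still satisfy Ω-RIP.

### 1.2 Local measurements and expander codes

In column-wise sketching [9, 10], each entry is seen by one sensor. RIP then fails as soon as one sensor has a kernel. In MSoG each edge is seen by two sensors, so this argument does not apply.

The closest earlier work concerns real Tanner codes and sparse matrices. Guruswami, Lee and Razborov [11] and Guruswami, Lee and Wigderson [12] built almost Euclidean subspaces by imposing local constraints on an expander. Guruswami, Manohar and Mosheiff [13] used vectors supported on trees to show that kernels of random biregular $\{0,\pm1\}$ matrices are poorly spread. Their upper and lower bounds agree up to constants in the exponent, and they credit a related tree vector to Alon. In [14], the same authors show that sparse matrices cannot have $\ell_2$-RIP on all vectors with a linear number of nonzero entries. That hypothesis is different from Ω-RIP.

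We borrow the idea of tree-supported test vectors from [12, 13], and our construction is modeled on the level-by-level argument of [11, 12]. Our lower bound allows arbitrary local coefficients, our upper bound holds uniformly over low-rank matrices, and the two have the same exponent.

### 1.3 Motivating example: Hiding a perturbation

Suppose that node $i$ takes fewer measurements than it has edges. Some perturbation of its edges is then invisible to it. This perturbation has rank two, but the neighbors of $i$ can detect it.

To hide it from a neighbor, we also perturb that neighbor's other edges, and we continue outward. As long as the perturbed edges form an induced tree without loops, any values on them extend to a matrix of rank two, so Ω-RIP still applies. We will show that each layer shrinks the detectable part by a factor determined by the number of measurements alone. A random graph has room for about $\log n/\log d$ layers.

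### 1.4 Problem formulation and contributions

Let $G=([n],E)$ be the simple graph of off-diagonal pairs in $\Omega$, and let $N=|E|$. A pair $(i,i)\in\Omega$ is called a loop. Node $i$ has access to the vector $M_{[i]}:=(M_{ij})_{j:(i,j)\in\Omega}$.

**Definition 2** (Node-wise loss). *A node-wise loss with $m=\sum_im_i$ measurements is*
$$f(M_\Omega)=\frac12\sum_{i\in[n]}\Big[\phi_i\big(a_i(M_{[i]})\big)+\phi_i\big(a_i((M^\top)_{[i]})\big)\Big],$$
*where $a_i$ is a $C^2$ map into $\mathbb R^{m_i}$ and $\phi_i$ is a $C^2$ function minimized at $a_i(M^*_{[i]})$. The loss is called linear if each $a_i$ is linear and each $\phi_i$ is a squared Euclidean distance.*

The two terms coincide on symmetric matrices, and this symmetrization is the one adopted in the appendix of [1]. The sensors may be designed with full knowledge of $\Omega$ and $M^*$.

We measure the quality of a loss by $\chi:=(1+\delta)/(1-\delta)$. Let $\chi_\Omega(\rho)$ be the infimum of $\chi$ over node-wise losses that have at most $\rho N$ measurements and satisfy the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition. In the random model, each unordered pair, including each loop, belongs to $\Omega$ independently with probability $p$. We put $d:=np$.

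**Theorem 1** (Informal). *Suppose that $\log n\le d=n^{o(1)}$. For every rank and every fixed $\delta<1$, with high probability, a node-wise loss with Ω-RIP constant $\delta$ needs $(1-o(1))N$ measurements.*

Reading every entry once gives $\delta=0$, so this bound is asymptotically exact. The regime contains the sampling threshold of [1] whenever $\mu,r,\kappa^*=n^{o(1)}$. In this regime, replacing $1/16$ by any fixed constant below one would not make the theorem of [1] apply to node-wise sensors that save a fixed fraction of the measurements.

**Theorem 2** (Informal). *Fix $\rho\in(0,1)$. With high probability:*

- *If $\log n\le d=n^{o(1)}$ and $r=d^{o(1)}$, then $\chi_\Omega(\rho)=((2-\rho)/\rho)^{(1+o(1))\log n/\log d}$.*
- *If $d=n^\gamma$ with $\gamma\in(0,1)$ and $1/\gamma\notin\mathbb N$, and $r$ is a large enough constant, then $\chi_\Omega(\rho)=\Theta_\gamma(\rho^{-\lceil1/\gamma\rceil})$.*

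We also show that, on every graph, linear node-wise measurements with $\delta<1/3$ determine all of $M^*_\Omega$ without any rank assumption. The constant $1/3$ is sharp.

### 1.5 Notation

The set of edges at node $i$ is $\partial i$, and $d_i:=|\partial i|$. For $x\in\mathbb R^E$, the vector $x_{\partial i}$ is its restriction to $\partial i$, and $X(x)$ is the symmetric matrix with entries $x$ on $E$ and zeros elsewhere. The unit vector of an edge $e$ is $\mathbf 1_e$. Logarithms are natural. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

## 2 Free Edge Sets and Good Edges

The following notion identifies edge sets on which the rank restriction in Definition 1 has no effect.

**Definition 3** (Free set). *A set $F\subset E$ is free if, for every $x$ supported on $F$, the matrix $X(x)$ is a limit of matrices $K_\Omega$ with $K$ symmetric and of rank at most $2r$.*

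Fix $k\ge2$ and $e\in E$. A *walk from $e$* is a sequence $(i_{-1},i_0,\dots,i_s)$ with $0\le s\le k-1$, such that $\{i_{-1},i_0\}=e$, consecutive nodes are adjacent in $G$, and $i_{t+1}\ne i_{t-1}$ for all $t$. It *ends* at $i_s$, and its *last edge* is $\{i_{s-1},i_s\}$.

Let $T(e)$ be the set of nodes within distance $k-2$ of an endpoint of $e$. Let $B(e)$ be the set of edges meeting $T(e)$. It contains the last edge of every walk from $e$.

**Definition 4** (Good edge). *The edge $e$ is $(k,\nu)$-good if:*

- *(G1) no walk from $e$ with $s\ge1$ has last edge $e$;*
- *(G2) at most $\nu$ walks from $e$ end at any one node;*
- *(G3) $B(e)$ is free.*

The definition permits cycles near $e$. This is needed for the sharp exponent, because neighborhoods in a random graph stop being trees at about half of the depth that we use.

## 3 Theoretical Results

### 3.1 Lower bound on the number of measurements

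**Theorem 3.** *Suppose that a node-wise loss with $m$ measurements satisfies the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition and that $N'$ edges are $(k,\nu)$-good. Then*
$$m\ge N'(\nu\chi)^{-1/k}.\tag{1}$$
*If $k\ge3$, then also*
$$m\ge N'\left[\frac{2}{1+(\sqrt k\,\nu\chi)^{1/(k-2)}}-\frac2{k-1}\right].\tag{2}$$

The proof uses the condition only at $M=M^*$ and only for symmetric $K$.

### 3.2 Tightness of the lower bound

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let all degrees of $G$ be at most $D\ge2$. Let $\theta\in(0,1/2]$ and $\epsilon\in(0,1/4]$, let $b\ge1$ and $k\ge2$ be integers, and put*
$$\zeta:=\frac{C_0\,r\log(D/(\epsilon\theta))}{\epsilon^2b}.$$
*If $\zeta^kn<1$, then some linear node-wise loss satisfies the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition with*
$$m\le2(1+4\epsilon)\theta N+n(b+2),\qquad \chi\le11k^2\Big(\frac{1-\theta}{\theta}\Big)^k.$$

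### 3.3 Sharp laws on random graphs

**Theorem 5.** *Let $\Omega$ follow the random model, and fix $\rho\in(0,1)$.*

1. *Suppose that $\log n\le d=n^{o(1)}$, and fix $\delta<1$. With high probability, for every $r\ge1$, every node-wise loss satisfying the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition has $m\ge(1-o(1))N$.*
2. *Suppose that $\log n\le d=n^{o(1)}$ and $r=d^{o(1)}$. With high probability,*
$$\log\chi_\Omega(\rho)=(1+o(1))\,\frac{\log n}{\log d}\,\log\frac{2-\rho}{\rho}.$$
3. *Suppose that $d=n^\gamma$ for a fixed $\gamma\in(0,1)$ with $1/\gamma\notin\mathbb N$, and put $k:=\lceil1/\gamma\rceil$. There are $r_0,c_1,c_2>0$, depending only on $\gamma$, such that for every fixed $r\ge r_0$, with high probability,*
$$c_1\rho^{-k}\le\chi_\Omega(\rho)\le c_2\rho^{-k}.$$

**Remark 1.** Part 1 extends to sensors of longer range. Write $\frac12[\nabla^2f(M^*_\Omega)](X(x),X(x))=x^\top Hx$. Suppose that $H$ couples only edges within distance $R$ in the line graph, and put $t:=\lfloor(k-1)/R\rfloor$.

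For a good edge $e$, the vectors $(I-H)^s\mathbf 1_e$ with $s\le t$ are supported on $B(e)$. The principal submatrix of $I-H$ on $B(e)$ has norm at most $\delta$. The projection $\Pi$ onto $\ker H$ therefore satisfies $\|\Pi\mathbf 1_e\|=\|\Pi(I-H)^t\mathbf 1_e\|\le\delta^t$. Summing $1-\|\Pi\mathbf 1_e\|^2$ over the edges gives $\operatorname{rank}H\ge(1-\delta^{2t})N'$. For fixed $R$ and $\delta$, this is $(1-o(1))N$ in the regime of part 1, by Lemma 7. This standard polynomial argument does not give the exponential growth of $\chi$ in part 2.

### 3.4 Small constants: Reduction to matrix completion

**Proposition 1.** *For any $\Omega$, a node-wise loss with the $(\delta,\Omega)$-RIP$_{2r,2r}$ condition satisfies*
$$(1-3\delta)\|K_\Omega\|_F^2\le[\nabla^2f(M^*_\Omega)](K_\Omega,K_\Omega)\le(1+3\delta)\|K_\Omega\|_F^2$$
*for every symmetric $K$, of any rank. Conversely, for every $r$ and $\delta>1/3$, some linear node-wise loss on some $\Omega$ satisfies the condition and has a Hessian that vanishes on a nonzero symmetric matrix supported on $\Omega$.*

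Thus, for a linear node-wise loss with $\delta<1/3$, solving one linear system recovers $M^*_\Omega$, and what remains is ordinary matrix completion. In the range $\delta<1/16$ of [1], the normal equations have condition number below $19/13$.

## 4 Illustrations

**Example 1** (Large girth). Suppose that $\Omega$ has no loops and $G$ has girth at least $2k$. Two walks from $e$ with the same end would produce a cycle of length at most $2k-1$. So (G1) and (G2) hold with $\nu=1$, and Lemma 2 gives (G3). For every rank, we obtain $m\ge N\chi^{-1/k}$.

**Example 2** (Arbitrary graphs). If $r\ge2$, then every edge of every graph is $(2,2)$-good, by Lemma 1(a) with $T=e$. Hence $\chi_\Omega(\rho)\ge\rho^{-2}/2$. For $\Omega=[n]\times[n]$, fixed $r,\rho$ and large $n$, Theorem 4 with $k=2$, $\theta=\rho/5$, $\epsilon=1/4$ and $b=\lfloor n/\log n\rfloor$ gives $\chi_\Omega(\rho)\le1100\rho^{-2}$. By Theorem 5, at large enough rank, the exponent $2$ rises by one each time $d$ falls below $n^{1/2},n^{1/3},\dots$.

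**Example 3** (Identifiability). In Theorem 4, take $\theta=1/D$, $\epsilon=1/4$ and $b=\lceil32C_0r\log(4D^2)\rceil$, so that $\zeta\le1/2$. Then $O(nr\log D)$ node-wise measurements achieve some $\delta<1$. In particular, they determine $M^*_\Omega$ among matrices of rank $r$. For $d=\log^2n$ and fixed $r$, this is $O(n\log\log n)$ measurements, whereas any fixed $\delta<1$ requires $(\frac12-o(1))n\log^2n$.

## 5 Conclusion

On sparse random graphs, the Ω-RIP condition with a fixed constant requires node-wise sensors to take asymptotically one measurement per edge. We have also found the rate at which the constant must deteriorate when fewer measurements are taken.

These results limit the hypothesis of [1]. They do not assert that compressive node-wise losses have spurious local minima. A guarantee for such losses on sparse graphs would need a different hypothesis, perhaps in the spirit of [20]. Our construction is existential, and we do not treat losses that combine the readings of distant nodes. Part 3 of Theorem 5 leaves open small ranks and integer values of $1/\gamma$.

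# Appendix

The gradient of $\phi_i$ vanishes at the true readings. Hence, for symmetric $K$,
$$[\nabla^2f(M^*_\Omega)](K_\Omega,K_\Omega)=\sum_iK_{[i]}^\top\hat H_iK_{[i]},\qquad\hat H_i=J_i^\top(\nabla^2\phi_i)J_i,$$
where $J_i$ is the Jacobian of $a_i$ at $M^*_{[i]}$. Each $\hat H_i$ is positive semi-definite and has rank at most $m_i$. Let $H_i$ be its principal submatrix on $\partial i$, and define
$$Q(x):=\sum_ix_{\partial i}^\top H_ix_{\partial i},\qquad L:=2(1+\delta).$$
Since $\|X(x)\|_F^2=2\|x\|^2$, the Ω-RIP condition and continuity give
$$(L/\chi)\|x\|^2\le Q(x)\le L\|x\|^2\quad\text{for all $x$ supported on a free set.}\tag{3}$$

## A Proof of Theorem 3

We begin with two criteria for freeness. Completing a matrix one vertex at a time is a known device; compare [15].

**Lemma 1.**

*(a) Let $T\subset[n]$, and order the nodes so that $T$ comes first. Suppose that every node $i$ has at most $r$ indices $j\in T$ with $j\le i$ and $(i,j)\in\Omega$. Then the set of edges meeting $T$ is free.*

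*(b) Suppose that $W\subset[n]$ carries no loop and that every nonempty subgraph of $G[W]$ has a node of degree at most two. Then the set of edges inside $W$ is free for every $r\ge1$.*

*Proof.* (a) Choose $u_j\in\mathbb R^r$ for $j\in T$ so that any $r$ or fewer of them are independent. Put $u_j=0$ for $j\notin T$. The matrix $K_{ij}=\langle u_i,v_j\rangle+\langle v_i,u_j\rangle$ is symmetric, has rank at most $2r$, and vanishes when $i,j\notin T$.

Choose the vectors $v_i$ in order. The requirements $K_{ij}=X(x)_{ij}$, for $j\in T$ with $j\le i$ and $(i,j)\in\Omega$, are at most $r$ independent linear equations in $v_i$. Solving them gives $K_\Omega=X(x)$.

(b) Order $W$ so that each node has at most two earlier neighbors. We choose pairwise independent vectors $w_i\in\mathbb R^2$ in this order. At node $i$, solve the at most two equations $\langle w_i,w_j\rangle=x_{\{i,j\}}$. Then perturb $w_i$, by an arbitrarily small amount, to preserve pairwise independence. Put $w_i=0$ outside $W$. The Gram matrix $K$ has rank at most two, and $K_\Omega$ is arbitrarily close to $X(x)$. ∎

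**Lemma 2.** *Condition (G2) implies (G3) if $r\ge\nu+1$, or if $r\ge\nu$ and $\Omega$ has no loops.*

*Proof.* Order the nodes by their distance from $e$. Let $j\in T(e)$ be an earlier neighbor of $i$. If $\{i,j\}=e$, then $(j,i)$ is a walk from $e$. Otherwise, a shortest path from $e$ to $j$, followed by $i$, gives such a walk. In both cases the walk finishes with $(j,i)$, so $i$ has at most $\nu$ earlier neighbors in $T(e)$. A loop adds one more index. Apply Lemma 1(a). ∎

Lemma 1(a) with $T=\{i\}$ shows that $\partial i$ is free. By (3), it follows that $H_i\preceq LI$.

We now attach numbers to each node $i$ and edge $e\in\partial i$, using the recursion of Gaussian belief propagation [16]. Put $g_1(i,e):=(H_i)_{ee}$ and
$$g_{t+1}(i,e):=\min_{y\in\mathbb R^{\partial i},\ y_e=1}\Big[y^\top H_iy+\sum_{e'=\{i,j\}\ne e}g_t(j,e')\,y_{e'}^2\Big].\tag{4}$$
The minimum is attained, since the objective is a nonnegative quadratic. Taking $y=\mathbf 1_e$ gives $g_2\le g_1$, and induction gives $g_{t+1}\le g_t$.

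For $e=\{u,v\}$, define $S_t(e):=g_t(u,e)+g_t(v,e)$. Define also $\sigma_1(e):=S_1(e)/L$ and, for $t\ge2$,
$$\sigma_t(e):=\frac{g_t(u,e)}{g_t(u,e)+g_{t-1}(v,e)}+\frac{g_t(v,e)}{g_t(v,e)+g_{t-1}(u,e)},$$
with the convention $0/0=0$. The next lemma is where the number of measurements enters.

**Lemma 3.** *For every $t\ge1$, we have $\sum_{e\in E}\sigma_t(e)\le m$.*

*Proof.* For $t=1$, the sum equals $\sum_i\operatorname{tr}(H_i)/L\le\sum_im_i$.

Let $t\ge2$ and fix $i$. Let $Z$ be the diagonal matrix with $Z_{ee}=g_{t-1}(j,e)$ for $e=\{i,j\}$. Suppose first that $Z\succ0$. Then
$$g_t(i,e)+Z_{ee}=\min_{y_e=1}y^\top(H_i+Z)y=\frac1{[(H_i+Z)^{-1}]_{ee}}.$$
Consequently,
$$\sum_{e\in\partial i}\frac{g_t(i,e)}{g_t(i,e)+Z_{ee}}=\operatorname{tr}\big[I-Z(H_i+Z)^{-1}\big]=\operatorname{tr}\big[H_i(H_i+Z)^{-1}\big]\le\operatorname{rank}H_i\le m_i.$$
For general $Z$, replace it by $Z+\omega I$ with $\omega>0$. This can only increase the minima in (4), so $\sum_eg_t(i,e)/(g_t(i,e)+Z_{ee}+\omega)\le m_i$. Let $\omega\to0$ and sum over $i$. ∎

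**Lemma 4.** *If $e$ is $(k,\nu)$-good, then $S_k(e)\ge L/(\nu\chi)$.*

*Proof.* Consider a walk $w=(i_{-1},\dots,i_s)$ from $e$, with end $i$ and last edge $e'$. If $s\le k-2$, let $y^w$ attain the minimum that defines $g_{k-s}(i,e')$. If $s=k-1$, let $y^w:=\mathbf 1_{e'}$.

Put $c_w:=1$ for the two walks with $s=0$. When $wj$ extends $w$ by a node $j$, put $c_{wj}:=c_wy^w_{\{i,j\}}$. Unrolling (4) gives
$$S_k(e)=\sum_i\ \sum_{w\text{ ends at }i}c_w^2\,(y^w)^\top H_iy^w.$$

Define $x:=\mathbf 1_e+\sum_{w:\,s\ge1}c_w\mathbf 1_{\text{last edge of }w}$. We claim that
$$x_{\partial i}=\sum_{w\text{ ends at }i}c_wy^w.$$
Indeed, at the edge $\{i,j\}$, the right side collects $c_w$ for every walk finishing with $(j,i)$, and $c_{wj}$ for every extension $wj$ finishing with $(i,j)$. These are exactly the terms of $x_{\{i,j\}}$.

By (G2) and the Cauchy–Schwarz inequality, $Q(x)\le\nu S_k(e)$. By (G1), $x_e=1$. By (G3) and (3), $Q(x)\ge L/\chi$. ∎

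*Proof of Theorem 3.* Fix a good edge $e=\{u,v\}$. Write $a_t:=g_t(u,e)$, $b_t:=g_t(v,e)$ and $\Lambda:=\nu\chi$. By Lemma 4 and monotonicity, $S_t\ge L/\Lambda>0$ for $t\le k$.

**Proof of (1).** For $t\ge2$, both denominators in $\sigma_t$ are at most $S_{t-1}$. Hence $\sigma_t\ge S_t/S_{t-1}$, and
$$\prod_{t=1}^k\sigma_t\ge S_k/L\ge1/\Lambda.$$
The arithmetic–geometric mean inequality gives $\sum_{t=1}^k\sigma_t\ge k\Lambda^{-1/k}$. Summing over good edges and applying Lemma 3 yields $km\ge N'k\Lambda^{-1/k}$.

**Proof of (2).** Put $c:=L/(2\Lambda)$. By symmetry, assume that $a_k\ge c$. Let $\tau$ be the number of $t\in[k]$ with $b_t\ge c/k$. The function $\psi(z):=2/(1+e^z)$ is convex and decreasing on $[0,\infty)$.

*Case I: $2\le t\le\tau$.* Put $\xi:=a_t/b_{t-1}$ and $\xi':=b_t/a_{t-1}$. Then $z_t:=-\frac12\log(\xi\xi')$ is nonnegative, and
$$\sigma_t=1-\frac{1-\xi\xi'}{1+\xi+\xi'+\xi\xi'}\ge1-\frac{1-\xi\xi'}{(1+\sqrt{\xi\xi'})^2}=\psi(z_t).$$
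Since $a_1+b_1=Q(\mathbf 1_e)\le L$, the sum of these $z_t$, if there are any, telescopes to
$$\frac12\log\frac{a_1b_1}{a_\tau b_\tau}\le\frac12\log\frac{L^2/4}{c^2/k}=\log(\sqrt k\Lambda).$$

*Case II: $\tau+2\le t\le k$.* Here $b_{t-1}<c/k$ and $a_t\ge c$. So $\sigma_t\ge k/(k+1)\ge\psi(0)-1/k$, and we put $z_t:=0$.

The two cases cover at least $k-2$ of the indices $2,\dots,k$. Applying Jensen's inequality to $k-2$ of them gives
$$\sum_{t=2}^k\sigma_t\ge(k-2)\psi_*-1\ge(k-1)\psi_*-2,\qquad\psi_*:=\psi\Big(\frac{\log(\sqrt k\Lambda)}{k-2}\Big)\le1.$$
Summing over good edges and applying Lemma 3 proves (2). ∎

## B Proof of Theorem 4

We use three published facts.

- **Sign patterns.** A family of $q\ge v$ polynomials of degree at most $4$ in $v$ real variables has at most $(32eq/v)^v$ sign patterns in $\{-,0,+\}^q$. This is Warren's bound [17], applied to the $2q$ polynomials obtained by adding and subtracting a small constant.
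- **Random projections** [18, Lemma 2.2]. If $P$ is a uniformly random orthogonal projection of rank $q<v$ in $\mathbb R^v$, $y$ is a unit vector and $\epsilon\in(0,1)$, then $\mathbb P(\|Py\|^2\le(1-\epsilon)q/v)\le e^{-\epsilon^2q/4}$.
- **Local lemma** [19, Lemma 5.1.1]. Consider finitely many events $A_S$ with a dependency graph, and numbers $x_S\in[0,1)$. If $\mathbb P(A_S)\le x_S\prod_{S'\sim S}(1-x_{S'})$ for all $S$, then with positive probability none of the events occurs.

Node $i$ will use an orthogonal projection $P_i$ on $\mathbb R^{\partial i}$ of rank
$$q_i:=\min\{d_i,\ \lceil(1+4\epsilon)\theta d_i\rceil+b\}.$$
For $i\in S\subset[n]$, let $y(K,S,i)\in\mathbb R^{\partial i}$ have entry $K_{ij}$ at the edge $\{i,j\}$ if $j\in S$, and entry zero otherwise. We call $i$ *regular* for $(K,S)$ if $\|P_iy\|^2\ge\theta\|y\|^2$ for both $y=y(K,S,i)$ and $y=y(K^\top,S,i)$.

**Lemma 5.** *The projections can be chosen so that, for every $S$ and every $K$ of rank at most $2r$, at most $\zeta|S|$ nodes of $S$ are not regular for $(K,S)$.*

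*Proof.* Regularity of $i$ depends only on its component in $G[S]$, so it suffices to consider connected sets. Choose the $P_i$ independently and uniformly, and fix a connected $S$ of size $s$.

Factor the $S\times S$ block of $K$ into two $s\times2r$ matrices, which uses $4rs$ variables. Put $h:=\lceil\sqrt D/(\epsilon\theta)\rceil$. For each of the $2s$ vectors $y$ above and each coordinate $j$, consider the polynomials
$$y_j\qquad\text{and}\qquad h^2y_j^2-a^2\|y\|^2,\quad a=1,\dots,h.$$
After padding the family to $4rsD(h+1)$ members, we find at most $(32eD(h+1))^{4rs}$ sign patterns. Fix one representative matrix for each pattern.

For a matrix and its representative, corresponding vectors $y,y'$ vanish together. If they are nonzero, their normalizations differ by at most $1/h$ in each coordinate, and hence by at most $\epsilon\theta$ in norm. So if $i$ is not regular, one of the representative's two vectors at $i$ satisfies
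$$\|P_iy'\|^2<(1+2\epsilon)\theta\|y'\|^2.\tag{5}$$
This is impossible if $q_i=d_i$. Otherwise $q_i\ge b$ and $(1+2\epsilon)\theta\le(1-\epsilon)q_i/d_i$. For a fixed representative, the event therefore has probability at most $2e^{-\epsilon^2b/4}$ at each node, independently across nodes.

Let $A_S$ be the event that some representative satisfies (5) at more than $\zeta s$ nodes. A union bound over representatives and subsets of $S$ gives
$$\mathbb P(A_S)\le(32eD(h+1))^{4rs}\,4^s\,e^{-\epsilon^2b\zeta s/4}\le(6D^2)^{-s},$$
provided that the absolute constant $C_0$ is large enough.

The event $A_S$ depends only on the projections in $S$. Traversing a spanning tree shows that each node lies in at most $D^{2s}$ connected sets of size $s$. With $x_S:=(4D^2)^{-|S|}$, we get
$$x_S\prod_{S'\cap S\ne\emptyset}(1-x_{S'})\ge x_S\Big(1-\sum_{j\ge1}4^{-j}\Big)^{s}=(6D^2)^{-s}.$$
The local lemma completes the proof. ∎

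**Lemma 6.** *Let $P$ be an orthogonal projection. Suppose that $\|Py\|^2\ge\theta\|y\|^2$ and $w\perp y$. Then, for every $g>0$,*
$$\|P(y+w)\|^2\ge\frac{\theta g}{1-\theta+g}\|y\|^2-g\|w\|^2.$$

*Proof.* We may assume that $y\ne0$. We have
$$y^\top(P+gI)^{-1}y\le\Big(\frac\theta{1+g}+\frac{1-\theta}g\Big)\|y\|^2=\frac{1-\theta+g}{g(1+g)}\|y\|^2.$$
Put $z:=y+w$, so that $\langle z,y\rangle=\|y\|^2$. The Cauchy–Schwarz inequality gives
$$z^\top(P+gI)z\ge\frac{\|y\|^4}{y^\top(P+gI)^{-1}y}\ge\frac{g(1+g)}{1-\theta+g}\|y\|^2.$$
Subtract $g\|z\|^2=g\|y\|^2+g\|w\|^2$ from both sides. ∎

*Proof of Theorem 4.* Node $i$ reports the $q_i$ coordinates of its projected edge vector in an orthonormal basis of the range of $P_i$. It also reports $M_{ii}$ if it has a loop. This gives the stated bound on $m$. The Hessian of the resulting linear loss is
$$\mathcal H(K):=\sum_i\Big(\|P_iy(K,[n],i)\|^2+\|P_iy(K^\top,[n],i)\|^2\Big)+2\sum_{(i,i)\in\Omega}K_{ii}^2\le2\|K_\Omega\|_F^2.$$

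Fix $K$ of rank at most $2r$. Put $V_0:=[n]$, and let $V_{t+1}$ be the set of nodes of $V_t$ that are not regular for $(K,V_t)$. By Lemma 5, $|V_k|\le\zeta^kn<1$. Every node therefore has a *level* $t\in\{0,\dots,k-1\}$, determined by $i\in V_t\setminus V_{t+1}$.

Put $\beta:=(1-\theta)/\theta\ge1$, and define a decreasing sequence by
$$\alpha_0:=\theta,\qquad\frac1{\alpha_t}:=\frac1\theta+\frac{\beta}{(1-1/k)\alpha_{t-1}}.$$
At a node of level $t\ge1$, split each of its two vectors into the part on $V_t$ and the remainder. Apply Lemma 6 with $g=(1-1/k)\alpha_{t-1}$, for which $\theta g/(1-\theta+g)=\alpha_t$. At level $0$, use regularity directly.

In the resulting lower bound on $\mathcal H(K)$, a node $i$ of level $t$ multiplies $K_{ij}^2+K_{ji}^2$ by $\alpha_t$ if its neighbor $j$ has level at least $t$. It multiplies this quantity by $-(1-1/k)\alpha_{t-1}$ otherwise. An edge with both endpoints at level $t$ thus has total coefficient $2\alpha_t$. An edge with endpoints at levels $s<t$ has total coefficient
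$$\alpha_s-(1-1/k)\alpha_{t-1}\ge\alpha_{t-1}/k.$$
It follows that $\mathcal H(K)\ge(\alpha_{k-1}/k)\|K_\Omega\|_F^2$.

Finally, $(1-1/k)^{-(k-1)}\le e$ and $1/\theta\le2\beta$ give
$$\frac1{\alpha_{k-1}}=\frac1\theta\sum_{s=0}^{k-1}\Big(\frac\beta{1-1/k}\Big)^s\le2ek\beta^k.$$
The ratio of the upper and lower bounds on $\mathcal H$ is at most $4ek^2\beta^k\le11k^2\beta^k$. Rescaling the measurements centers these bounds at one. ∎

## C Proof of Theorem 5

For $d\ge\log n$, Chernoff bounds show that, with high probability, $N=(1+o(1))nd/2$ and all degrees are at most $D:=10d$.

**Lemma 7.** *Fix $\eta\in(0,1)$, and put $c:=\lceil3/\eta\rceil$ and $\nu:=2^{c+1}$. Suppose that $d\ge\log n$, $k\ge2$ and $d^{k-1}\le n^{1-\eta}$. Suppose also that $r\ge\nu+1$ or $d=n^{o(1)}$. Then, with high probability, all but $o(N)$ edges are $(k,\nu)$-good.*

*Proof.* Put $t:=k-1$, so that $t\le\log n$ for large $n$. By Markov's inequality, we may discard the edges having any property whose probability, conditional on $e\in E$, is $o(1)$.

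**Condition (G1).** A shortest walk from $e$ that repeats a node has $s-1$ nodes outside $e$ and $s$ distinct edges other than $e$, for some $2\le s\le t$. The expected number of such walks is at most
$$2\sum_{s\le t}s\,n^{s-1}p^s\le2t^2n^{-\eta}=o(1).$$
After discarding $o(N)$ edges, no walk from $e$ repeats a node. This implies (G1).

**Condition (G2).** We show that, with high probability, any two nodes are joined by at most $2^c$ paths of length at most $t$. Suppose that two nodes are joined by more, and let $U$ be the union of those paths. Their symmetric differences with one fixed path are distinct elements of the cycle space of $U$. So this space has dimension greater than $c$.

Build $U$ from the fixed path by adding ears. An ear is a segment of one of the paths whose ends lie in the current graph and whose edges and inner nodes are new. Each ear has length at most $t$ and raises the dimension by one. Thus $G$ contains a path with $c$ successive ears, all of length at most $t$.

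An ear of length $l$ has $l-1$ new nodes and $l$ new edges, and $n^{l-1}p^l\le n^{-\eta}$. The expected number of these configurations is therefore at most
$$tn^2\big[t(c+1)^2(t+1)^2n^{-\eta}\big]^c=o(1).$$
Counting paths from both endpoints of $e$ gives (G2).

**Condition (G3).** If $r\ge\nu+1$, apply Lemma 2. Suppose instead that $d=n^{o(1)}$, and let $W$ be the set of nodes within distance $t$ of $e$. Its conditional expected size is at most $4d^t$. So the probability that $W$ carries a loop or has more than $n^{1-\eta/2}$ nodes is at most $4d^tp+4n^{-\eta/2}=o(1)$.

The expected number of sets of size $s\le n^{1-\eta/2}$ that span at least $3s/2$ edges is at most
$$\sum_s\Big(\frac{en}s\Big)^s\Big(\frac{esp}3\Big)^{3s/2}\le\sum_{s\ge1}\big(e\,d^{3/2}n^{-\eta/4}\big)^s=o(1).$$
Hence, outside the discarded edges, every nonempty subgraph of $G[W]$ has a node of degree at most two. Since $B(e)$ lies inside $W$, Lemma 1(b) gives (G3) for every $r\ge1$. ∎

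*Proof of Theorem 5.*

**Lower bounds in parts 1 and 2.** Fix $\eta\in(0,1)$, and put $k:=1+\lfloor(1-\eta)\log n/\log d\rfloor$, which tends to infinity. By Lemma 7, $N'=(1-o(1))N$ with $\nu$ constant. For fixed $\chi$, inequality (1) gives part 1.

If $m\le\rho N$, inequality (2) gives
$$(\sqrt k\,\nu\chi)^{1/(k-2)}\ge\frac{2-\rho}\rho-o(1).$$
Hence $\log\chi\ge(1-o(1))k\log((2-\rho)/\rho)$. Since $\eta$ is arbitrary, the lower bound in part 2 follows.

**Upper bound in part 2.** Fix $\epsilon\in(0,1/4]$. Apply Theorem 4 with $\theta:=\rho/(2+10\epsilon)$ and $b:=\lfloor d/\log d\rfloor$. Then $m\le\rho N$ for large $n$, and
$$\zeta=O(r\log^2d/d)=d^{-1+o(1)}.$$
We may therefore take $k=(1+o(1))\log n/\log d$, which gives $\log\chi\le(1+o(1))k\log((1-\theta)/\theta)$. As $\epsilon\to0$, the ratio $(1-\theta)/\theta$ tends to $(2-\rho)/\rho$.

**Part 3.** We have $\gamma(k-1)<1<\gamma k$. Apply Lemma 7 with $\eta:=1-\gamma(k-1)$, and put $r_0:=\nu+1$. Inequality (1) gives $\chi\ge\rho^{-k}/(2\nu)$ for large $n$.

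For the upper bound, apply Theorem 4 with $\theta:=\rho/5$, $\epsilon:=1/4$ and $b:=\lfloor d/\log d\rfloor$. Then $m\le(4\rho/5+o(1))N$ and $\zeta^kn=n^{1-\gamma k+o(1)}<1$. Hence $\chi\le11k^25^k\rho^{-k}$. ∎

## D Proof of Proposition 1

**The full-rank bound.** Let $\mathcal H$ be the Hessian form at $M^*$, and let $K$ be symmetric and supported on $\Omega$. Let $K^{(i)}$ retain row and column $i$ of $K$. Let $K^{(e)}$ retain the two entries of an edge $e$. All of these matrices have rank at most two.

In $\mathcal H(K^{(i)})$, node $i$ contributes $K_{[i]}^\top\hat H_iK_{[i]}$. Each neighbor $j$ contributes exactly what it contributes to $\mathcal H(K^{(\{i,j\})})$. Therefore
$$\mathcal H(K)=\sum_i\mathcal H(K^{(i)})-\sum_{e\in E}\mathcal H(K^{(e)}).$$
Let $A$ and $A'$ be the squared Frobenius norms of the off-diagonal and diagonal parts of $K$. Then $\sum_i\|K^{(i)}\|_F^2=2A+A'$ and $\sum_e\|K^{(e)}\|_F^2=A$. Applying Ω-RIP to each term gives
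$$\big|\mathcal H(K)-\|K\|_F^2\big|\le\delta(3A+A')\le3\delta\|K\|_F^2.$$

**Sharpness of $1/3$.** Let $n>2r$ be a power of two, let $\Omega=[n]\times[n]$, and let $S$ be the symmetric Sylvester–Hadamard matrix. Node $i$ reports the projection of its row onto the orthogonal complement of row $i$ of $S$.

Let $Y:=S\circ K$ be the entrywise product, and put $J:=\mathbf 1\mathbf 1^\top/n$. Up to scaling, the Hessian is
$$\mathcal H(K)=\|Y\|_F^2-\tfrac12\big(\|YJ\|_F^2+\|JY\|_F^2\big),$$
which is at most $\|K\|_F^2$ and vanishes at $K=S$. Expanding $\|(I-J)Y(I-J)\|_F^2\ge0$ gives
$$\mathcal H(K)\ge\tfrac12\big(\|K\|_F^2-\langle S,K\rangle^2/n^2\big).$$
If $\operatorname{rank}K\le2r$, then $\langle S,K\rangle^2\le2rn\|K\|_F^2$, because $\|S\|_2=\sqrt n$. After rescaling, the Ω-RIP condition therefore holds with $\chi=2/(1-2r/n)$. The corresponding $\delta$ tends to $1/3$ as $n\to\infty$. ∎
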